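\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\NB}{{N.B.:\ }}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Submodular Threshold Functions Have Noise Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how sensitive to noise the \emph{level sets} of a submodular function can be. Under any product distribution on $n$ bits, every threshold of a submodular function has noise sensitivity $O((\delta\sqrt n)^{2/3})$ at noise rate $\delta$. Under the uniform distribution this is tight for all $1/n\le\delta\le1/\sqrt n$. In particular, the largest total influence of such a threshold is $\Theta(n^{2/3})$, in contrast with $\Theta(\sqrt n)$ for halfspaces and monotone functions. It follows that submodular thresholds are agnostically learnable to any constant accuracy in time $n^{O(\sqrt n)}$, which is optimal up to a logarithmic factor in the exponent.
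\end{abstract}

\section{Introduction}

A set function $f:2^{[n]}\to\RR$ is \emph{submodular} if its marginal values diminish:
\[
f(z'\cup I)-f(z'\,)\le f(z\cup I)-f(z)\qquad\text{whenever } z\subseteq z' \text{ and } I\cap z'=\emptyset .
\]
Cheraghchi, Klivans, Kothari and Lee \cite{CKKL} proved that non-negative submodular functions are noise stable: a small random change in the input moves $f$ by a small fraction of $\|f\|_2$. Often, however, one observes only a decision made with $f$, such as whether a cut exceeds a given size or whether a bundle is worth its price. Their theorem does not control such decisions, since $f$ may cross a threshold many times while hardly changing. We ask how stable these decisions are.

\begin{definition}[Submodular threshold functions]
A function $g:2^{[n]}\to\{0,1\}$ is a \emph{submodular threshold function} if $g=\ind[f\ge0]$ for some submodular $f:2^{[n]}\to\RR$.
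\end{definition}

\noindent\NB We assume no monotonicity, normalization or Lipschitz condition. The class contains all halfspaces. It also contains all monotone Boolean functions, because the number of satisfied clauses of a monotone CNF is submodular.

\begin{definition}[Noise sensitivity]
Let $\Pi$ be the product distribution that includes element $i$ with probability $p_i$, and put $V=\sum_ip_i(1-p_i)\le n/4$. Draw $x\sim\Pi$, and obtain $x'$ by resampling each coordinate independently with probability $\delta$. Then
\[\NS_\delta(g)=\Pr[g(x)\ne g(x')].\]
For uniform $x$, the \emph{total influence} of $g$ is $\Inf(g)=\sum_i\Pr[g(x)\neq g(x\triangle\{i\})]$.
\end{definition}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every product distribution, every submodular threshold function $g$ and every $\delta\in[0,1]$,
\[\NS_\delta(g)\le C\,(\delta\sqrt V)^{2/3}.\]
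\end{theorem}

The bound is attained by comparing a coverage function with a linear price.

\begin{theorem}\label{thm:lower}
For all $n$ and $1/n\le\delta\le1/\sqrt n$ there are a coverage function $\mathrm{cov}$ and reals $a,b$ such that $g(z)=\ind[\mathrm{cov}(z)\ge a|z|+b]$ has $\NS_\delta(g)=\Omega((\delta\sqrt n)^{2/3})$ under the uniform distribution.
\end{theorem}

Under the uniform distribution, $\Inf(g)/4n\le\NS_{1/n}(g)\le\Inf(g)/2n$. The two theorems therefore give:

\begin{corollary}\label{cor:inf}
The maximum total influence of a submodular threshold function of $n$ variables is $\Theta(n^{2/3})$.
\end{corollary}

Standard tools turn Theorem~\ref{thm:main} into a learning algorithm (see Section~\ref{sec:learn} for definitions).

\begin{corollary}\label{cor:learn}
Under any product distribution, submodular threshold functions are agnostically learnable to error $opt+\alpha$ in time $n^{O(d)}$, where $d=\sqrt{V+1}\,\alpha^{-3/2}\log(2/\alpha)$. The same holds for the comparisons $\ind[f(z)\ge f(z')]$, where $f$ is submodular and $z,z'\sim\Pi$ are independent.
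\end{corollary}

\subsection{Related Work}

Work following \cite{CKKL} has sharpened the approximation of the \emph{values} of a submodular function. In particular, Feldman and Vondr\'ak \cite{FV} showed that degree $\tilde\Theta(\alpha^{-4/5})$ is necessary and sufficient for $L_2$-error $\alpha$ under the uniform distribution when the range is $[0,1]$. Such an approximation determines a threshold only on inputs with a margin. Likewise, Balcan, Vitercik and White \cite{BVW} learn to compare the values of a monotone submodular function on pairs whose values are well separated. Corollary~\ref{cor:learn} has a larger running time, but needs neither a margin nor monotonicity. We know of no earlier bound on the sensitivity of general submodular thresholds.

Halfspaces have noise sensitivity $O(\sqrt\delta)$ \cite{Peres}. Monotone functions have total influence $O(\sqrt n)$ and are learnable in time $n^{O(\sqrt n/\alpha)}$ \cite{BT}. Blais et al.\ \cite{BCOST} extended this to functions that alternate few times on every chain. A submodular threshold can alternate $n$ times, so their bound does not apply. They also showed that learning monotone functions to error $\alpha\in[n^{-1/6},1/4]$ requires $2^{\Omega(\sqrt n/\alpha)}$ queries. Thus the dependence of $d$ on $n$ in Corollary~\ref{cor:learn} is essentially optimal. We do not determine the optimal dependence on $\alpha$.

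The closest technique is the Cauchy--Schwarz recursion for polynomial threshold functions due to Diakonikolas et al.\ \cite{DRST} and Harsha, Klivans and Meka \cite{HKM}. In degree two it uses only that the sign of each discrete derivative has total influence $O(\sqrt n)$. It therefore carries over to our class, where it gives $\Inf(g)=O(n^{3/4})$. Lemma~\ref{lem:balance} is a localized form of this idea. For polynomials of fixed degree the true order is $\sqrt n$, as shown by Kane \cite{Kane} up to logarithmic factors and by a recent preprint \cite{OAI} without them. For submodular thresholds the answer lies strictly between $\sqrt n$ and $n^{3/4}$.

Submodularity is often viewed as discrete concavity. From that viewpoint, our results are a counterpart of the theorem of Ball \cite{Ball} and Nazarov \cite{Nazarov} that the largest Gaussian surface area of a convex set is $\Theta(n^{1/4})$, and of its use in learning \cite{KOS}.

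\subsection{Applications to Differential Privacy}

Section~\ref{sec:private} applies Theorem~\ref{thm:main} to privately releasing the fraction of customers who would buy each bundle.

\section{Preliminaries}

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ for $X=\Theta(Y)$. The \emph{oscillation} of a function is its supremum minus its infimum, and $t_+=\max(t,0)$. A family $\cS\subseteq2^{[n]}$ is \emph{convex} if $z\subseteq z'\subseteq z''$ and $z,z''\in\cS$ imply $z'\in\cS$. Equivalently, it is the intersection of an up-set and a down-set. We work with one-sided noise.

\begin{definition}[Steps]
A \emph{step} is a random pair of sets $x\subseteq y$ whose coordinate pairs $(x_i,y_i)\in\{0,1\}^2$ are independent. Put $p_i=\E x_i$, $p_i'=\E y_i$ and
\[d_i=p_i'-p_i,\qquad a_i=d_i/(1-p_i),\qquad b_i=d_i/p_i',\]
with $0/0=0$. The \emph{size} of the step is $\big(\sum_id_i(a_i+b_i)\big)^{1/2}$.
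\end{definition}

Fix a step of size at most $\eps\le1$. For a set function $G$, write $\Delta G=G(y)-G(x)$ and $\E G=\E G(x)$. Let $A$ and $B$ be random sets containing each $i$ independently with probability $a_i$ and $b_i$, respectively. Given $x$, the set $y$ is distributed as $x\cup A$. Given $y$, the set $x$ is distributed as $y\setminus B$.

An \emph{edge function} $\psi$ is a function of pairs $z\subseteq z'$; inside an expectation it is evaluated at $(x,y)$. Its upward and downward averages are
\[U\psi(z)=\E_A\,\psi(z,z\cup A),\qquad D\psi(z)=\E_B\,\psi(z\setminus B,z).\]
Call $\psi$ \emph{decreasing} if $\psi(z\cup I,z'\cup I)\le\psi(z,z')$ whenever $I\cap z'=\emptyset$. Submodularity of $f$ says exactly that
\[\xi(z,z')=f(z')-f(z)\]
is decreasing. In an expression such as $U\varphi(\xi/\sigma)(z)$, a scale $\sigma$ that depends on the set is evaluated at $z$. Finally, define the nondecreasing function
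\[\kappa(z)=\sum_i(a_i+b_i)\Big(z_i-\frac{p_i+p_i'}2\Big).\]

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The laws of $x$ and $y$ have total variation distance at most $\eps$. Hence $|\E\Delta G|$ is at most $\eps$ times the oscillation of $G$.
\item[(b)] If $G$ is monotone on $\cS$ with oscillation at most $\tau$ there, then $\E[|\Delta G|;\,x,y\in\cS]\le\tau\eps$. If $\cS$ is convex, then $\Pr[\Delta\ind_\cS\ne0]\le2\eps$.
\item[(c)] $\E\kappa^2\le2\eps^2$.
\item[(d)] If $\psi$ is decreasing with oscillation at most $1$, then $U\psi-\kappa$ and $D\psi-\kappa$ are nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The squared Hellinger distance between $x_i$ and $y_i$ is
\[\big(\sqrt{p_i'}-\sqrt{p_i}\big)^2+\big(\sqrt{1-p_i}-\sqrt{1-p_i'}\big)^2\le d_i(a_i+b_i).\]
It is subadditive over products and dominates the squared total variation distance.

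(b) Extend $G$ to a monotone function on $2^{[n]}$ with the same oscillation. Then $\Delta G$ has a fixed sign, and (a) applies. For the second claim, apply the first to the indicators of an up-set and a down-set.

(c) We have $|\E\kappa|\le\eps^2/2$. Since $(a_i+b_i)p_i(1-p_i)\le d_i$, the variance of $\kappa$ is at most $\eps^2$.

(d) Let $z\subseteq z'$ and $I=z'\setminus z$. If $A\cap I=\emptyset$, then $\psi(z',z'\cup A)\le\psi(z,z\cup A)$. The opposite event has probability at most $\sum_{i\in I}a_i\le\kappa(z')-\kappa(z)$. The argument for $D$ is the same, with $B$ in place of $A$.
\end{proof}

\section{Submodular Thresholds Have Noise Exponent $2/3$}

We first prove the upper bound with exponent $1/2$, which takes a single lemma. Section~\ref{sec:sharp} improves the exponent to $2/3$, and Section~\ref{sec:lower} gives the matching example.

\subsection{Exponent $1/2$}

The key fact is that the upward and downward averages of a decreasing edge function are close, and are closer on a region where either one varies little.

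\begin{lemma}\label{lem:balance}
Let $\psi$ be a decreasing edge function with values in $[0,1]$, let $\cS$ be convex, and let $\gamma>0$. Suppose that
\[\E[|\Delta G|;\,x,y\in\cS]\le\gamma\qquad\text{for }G=U\psi-\kappa\ \text{ or for }\ G=D\psi-\kappa.\]
Then every $\Psi:2^{[n]}\to[0,1]$ that vanishes outside $\cS$ satisfies
\[|\E[\psi\,\Delta\Psi]|+|\E[(1-\psi)\Delta\Psi]|\lesssim\eps+\sqrt{\gamma\,\E\Psi}.\]
The choice $\gamma=2\eps$ is always admissible.
\end{lemma}

\begin{proof}
Put $u=U\psi$ and $v=D\psi$. For any set function $\chi$ with $|\chi|\le1$, conditioning on $y$ and on $x$ gives
\begin{equation}\label{eq:parts}
\E[\psi\,\Delta\chi]=\E[\chi(y)v(y)]-\E[\chi(x)u(x)]=\E[\chi\cdot(v-u)]+O(\eps).
\end{equation}
Let $s=\gamma/\eps$, and let $\chi$ be $\ind_\cS\cdot(v-u)/s$ truncated to $[-1,1]$. Since $u-\kappa$ and $v-\kappa$ are nonincreasing,
\[-|\Delta(v-\kappa)|\le\Delta(v-u)\le|\Delta(u-\kappa)|.\]
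So either the positive or the negative part of $\Delta\chi$ has mean at most $\gamma/s+2\eps=3\eps$. As $|\E\Delta\chi|\le2\eps$, we get $\E|\Delta\chi|\le8\eps$. Now \eqref{eq:parts} yields
\[\E\big[\ind_\cS\min\{|v-u|,(v-u)^2/s\}\big]\lesssim\eps.\]
Split according to whether $|v-u|>s$, and use Cauchy--Schwarz where $|v-u|\le s$. This gives $\E[\Psi|v-u|]\lesssim\eps+\sqrt{s\eps\,\E\Psi}$. The bound for $\psi$ follows from \eqref{eq:parts} applied to $\Psi$, and the bound for $1-\psi$ from $|\E\Delta\Psi|\le\eps$. Lastly, $\E|\Delta(u-\kappa)|=\E\Delta\kappa-\E\Delta u\le\eps^2+\eps\le 2\eps$.
\end{proof}

Take $\psi=\ind[\xi\ge0]$, $\cS=2^{[n]}$ and $\Psi=g=\ind[f\ge0]$. The two terms on the left are then the probabilities that $g$ rises and falls, so $\Pr[g(x)\ne g(y)]\lesssim\sqrt\eps$.

\medskip\noindent\emph{Remark.} The following picture motivates the next section, but is not used in it. Over $1/\eps$ successive steps, $f$ resembles a random walk whose drift can only decrease. While the drift exceeds $\eta$ times a typical increment in absolute value, the walk should cross zero $O(1/\eta)$ times, or at rate $\eps/\eta$. While the drift is smaller, the law of the increments changes by only $\eta$, and Lemma~\ref{lem:balance} should give rate $\sqrt{\eta\eps}$. The two rates agree at $\eta=\eps^{1/3}$. The difficulty is that the increments need not have any typical size.

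\subsection{Exponent $2/3$}\label{sec:sharp}

We argue by induction on the size of the step, and for this we allow the threshold to change occasionally. For $\eps>0$, let $\omega(\eps)$ be the supremum of $\Pr[g(x)\ne g(y)]$ over all $n$, all steps of size at most $\eps$, and all
\[g=\ind[F\ge0],\qquad F=f-\lambda,\]
where $f$ is submodular and $\lambda$ is any set function with $\Pr[\Delta\lambda\ne0]\le\eps$.

\begin{proposition}\label{prop:omega}
$\omega(\eps)\lesssim\eps^{2/3}$.
\end{proposition}

Fix $\eps_0>0$ and put
\[\Gamma=\max\Big\{1,\ \sup_{\eps\ge\eps_0}\omega(\eps)/\eps^{2/3}\Big\}<\infty.\]
We will bound $\Gamma$ independently of $\eps_0$. Let $\theta\in(0,1)$ be a constant to be chosen last. Implied constants never depend on $\Gamma$ or $\theta$. Fix a step and functions $f,\lambda$ as above, with $\eps\ge\eps_0$ and
\[\eta:=\eps^{1/3}\le\theta/4.\]

\paragraph{Two scales.}
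Let $m(t)=1-e^{-t_+}$, so that $t/2\le m(t)\le t$ on $[0,1]$. With $w$ ranging over $\{2^j:j\in\mathbb Z\}$ and $\sup\emptyset=0$, define
\[W^+=\sup\{w:Um(\xi/w)-\kappa\ge\eta\},\qquad W^-=\sup\{w:Dm(-\xi/w)+\kappa\ge\eta\}.\]
These set functions measure the positive and the negative increments of $f$. By Lemma~\ref{lem:basic}(d), $W^+$ is nonincreasing and $W^-$ is nondecreasing. Both are finite where $|\kappa|\le\eta/2$. The families
\[\cL=\{|\kappa|\le\eta/2,\ W^-\le W^+\},\qquad\cL'=\{|\kappa|\le\eta/2,\ W^+\le W^-\}\]
are convex. By Lemma~\ref{lem:basic}(b,c), except with probability $O(\eps)$, one of them contains both $x$ and $y$.

Write $\bar z=[n]\setminus z$. Replacing $f(z)$, $\lambda(z)$ and $(x,y)$ by $f(\bar z)$, $\lambda(\bar z)$ and $(\bar y,\bar x)$ preserves all hypotheses. It exchanges $U$ with $D$ and negates $\xi$ and $\kappa$. Hence it exchanges $W^+$ with $W^-$, and $\cL$ with $\cL'$. It therefore suffices to treat $\cL$.

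From now on write $W=W^+$. On $\cL$ we have
\begin{align}
Um(\xi/W)\ge\eta/2\quad\text{and}\quad Um(\xi/2W)&\le2\eta&&\text{if }W>0,\label{eq:pos}\\
Dm(-\xi/w)&\le2\eta&&\text{for each power of two }w>W^-.\label{eq:neg}
\end{align}
Let $\Phi=e^{-F/W}$ at the points of $\cL$ with $F\ge0$ and $W>0$, and let $\Phi=0$ elsewhere. For $r=1,2,4,\dots$ let
\[\cB_r=\{z\in\cL:W(z)=rW^-(z)>0\}.\]
The next lemma reduces the problem to the region where the two scales are comparable.

\begin{lemma}\label{lem:reduce}
There is an absolute constant $K$ such that
\[\Pr[x,y\in\cL,\ g(x)\ne g(y)]\lesssim\eta^2+\eta\sum_{r\le K}\E[\Phi\ind_{\cB_r}].\]
\end{lemma}

\begin{proof}
Call $(x,y)$ \emph{inner} if $x,y\in\cL$ and $\Delta\lambda=0$. On inner pairs $\Delta F=\xi$. The other pairs that meet $\cL$ have total probability at most $3\eps$. Put
\[G=g\ind_\cL-\Phi\in[0,1],\qquad M=\E\Phi,\qquad N=-\E[\ind[\xi<0]\,\Delta G],\]
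and let $J$ be the probability of an inner pair with $g(x)=1$ and $g(y)=0$. Since $|\E\Delta(g\ind_\cL)|\le\eps$, the probability in the lemma is $2J+O(\eps)$. We prove three inequalities relating $M$, $N$ and $J$.

On an inner pair with $\xi\ge0$ we have $\Delta G\ge\Phi(x)\,m(\xi/W(x))$, because $W(y)\le W(x)$. (The right side is read as $0$ when $\Phi(x)=0$.) By \eqref{eq:pos} and $|\E\Delta G|\le\eps$,
\begin{equation}\label{eq:one}
\eta M\le2N+O(\eps).
\end{equation}

Next, $J=N-\E[\ind[\xi<0]\Delta\Phi]+O(\eps)$. Apply Lemma~\ref{lem:balance} with $\psi=\ind[\xi\ge0]$ and $\gamma=2\eps$. As $\sqrt{\eps M}\le\eta M+\eta^2$, we get
\begin{equation}\label{eq:two}
J\le N+O(\eta M+\eta^2).
\end{equation}

To bound $N$, let $K\ge1$ be a power of two. Call a pair with $\xi<0$ \emph{heavy} if $\xi<-W(y)/K$, and \emph{light} otherwise.

The edge function $\psi(z,z')=\ind[\xi(z,z')\ge-W(z')/K]$ is decreasing, since $W$ is nonincreasing. On $\cL$ we have $1-D\psi\le8K\eta$, by \eqref{eq:neg} with $w=2W$, or with $w\to0$ if $W=0$. By Lemma~\ref{lem:basic}(b), Lemma~\ref{lem:balance} applies on $\cL$ with $\gamma=9K\eta\eps$. So heavy pairs contribute $O(\sqrt K\eta^2)$ to $N$.

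On a light inner pair $W(x)\ge W(y)>0$, and there are three cases.
\begin{itemize}
\item If $F(x)<0$, then $\Delta G=0$.
\item If $F(y)<0\le F(x)$, then $-\Delta G=G(x)\le|\xi|/W(x)\le1/K$.
\item If $F(y)\ge0$, then $\Phi(x)\ge\Phi(y)e^{-|\xi|/W(y)}$, so $-\Delta G=\Delta\Phi\le\Phi(y)|\xi|/W(y)$.
\end{itemize}
Light pairs thus contribute at most $J/K+\E[\Phi q]+O(\eps)$, where, for $W>0$,
\[q=D\big[(|\xi|/W)\,\ind[-W/K\le\xi<0]\big].\]
By \eqref{eq:neg}, $q\le4\eta w/W$ for each power of two $w$ with $w>W^-$ and $w\ge W/K$. If $W^-<W/K$, take $w=W/K$. Otherwise the point lies in some $\cB_r$ with $r\le K$, and we take $w=2W$. Altogether,
\begin{equation}\label{eq:three}
N\le\frac{J+4\eta M}K+8\eta\sum_{r\le K}\E[\Phi\ind_{\cB_r}]+O(\sqrt K\eta^2).
\end{equation}
By \eqref{eq:one} and \eqref{eq:two}, $J+4\eta M\le C_1N+O(\eta^2)$ with $C_1$ independent of $K$. Take $K\ge2C_1$ and substitute \eqref{eq:three}.
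\end{proof}

\paragraph{Anti-concentration from longer steps.}
Let $\varphi(t)=(1+2e^{-t})^{-1}-1/3$. This function has oscillation $1$, a positive derivative, and bounded derivatives of every order. Also $\varphi(0)=0$, $|\varphi(t)|\le\min(|t|,1)$, and
\begin{equation}\label{eq:even}
\varphi(t)+\varphi(-t)=\frac{4(\cosh t-1)}{3(5+4\cosh t)}\asymp\min(t^2,1).
\end{equation}
Let $\|H\|=\max_{0\le j\le2}\sup|H^{(j)}|$. For every random variable $\zeta$ and every smooth $H$ with $H(0)=0$,
\begin{equation}\label{eq:taylor}
|\E H(\zeta)|\lesssim\|H\|\max\{\E\varphi(\zeta),\E\varphi(-\zeta)\}.
\end{equation}
Indeed, $H(t)=\frac{H'(0)}{\varphi'(0)}\varphi(t)+O(\|H\|\min(t^2,1))$. By \eqref{eq:even}, the maximum in \eqref{eq:taylor} dominates both $|\E\varphi(\zeta)|$ and a constant multiple of $\E\min(\zeta^2,1)$. This maximum is a version of Pruitt's function \cite{Pruitt}, which measures how fast a random walk leaves an interval. We have written it using monotone functions of $\zeta$ so that Lemma~\ref{lem:basic}(d) applies.

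\begin{lemma}\label{lem:exit}
Let $\cS$ be convex, let $\sigma:\cS\to(0,\infty)$ take equal values on comparable sets, and let $0<\tau\le1$. Suppose that $U\varphi(\xi/\sigma)$ and $U\varphi(-\xi/\sigma)$ are both at most $O(\tau)$ on $\cS$, and that one of these two functions is at least $\tau/2$ throughout $\cS$. Then for every real $a$,
\[\Pr[x\in\cS,\ a\le F(x)/\sigma(x)\le a+1]\lesssim\omega(8\eps/\tau)+\eps/\tau.\]
\end{lemma}

\begin{proof}
Put $\sigma=1$ outside $\cS$. Let $\ell=\lceil c_1/\tau\rceil\le2/\tau$ for a small constant $c_1$. Let $x^0=x$ and $x^k=x^{k-1}\cup A_k$, where the $A_k$ are independent copies of $A$. Then $(x^0,x^\ell)$ is a step of size at most $\ell\eps$, since each $d_i$ grows by a factor of at most $\ell$ and $p_i'$ does not decrease.

Call a move from $x^{k-1}$ to $x^k$ \emph{bad} if it changes $\lambda$ or $\ind_\cS$. The other moves preserve $\sigma$. The first move is bad with probability at most $3\eps$, and the laws of $x^0$ and $x^1$ are $\eps$-close. By induction on $\ell$, some move is bad with probability at most $4\ell\eps$.

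Condition on any value of $x^0$ in $\cS$. Using the sign for which the lower bound $\tau/2$ holds, let $\zeta_k=\pm\xi(x^{k-1},x^k)/\sigma(x^{k-1})$ if $x^{k-1}\in\cS$. Otherwise let $\zeta_k$ be an independent copy of $\zeta_1$. Given the past, $\E\varphi(\zeta_k)\ge\tau/2$ and $\E\varphi(\pm\zeta_k)\le O(\tau)$. Let $s_k=\zeta_1+\dots+\zeta_k$.

Applying \eqref{eq:taylor} to the increments of $\varphi(s_k)+\varphi(-s_k)$ gives $\E\min(s_k^2,1)\lesssim k\tau$. Apply it again to $H(t)=\varphi(s+t)-\varphi(s)-\varphi(t)$, for which $\|H\|\lesssim\min(|s|,1)$. For small enough $c_1$ we obtain
\[\E\varphi(s_\ell)\ge\sum_{k=0}^{\ell-1}\tau\Big(\frac12-O(\sqrt{k\tau})\Big)\ge\frac{c_1}4 .\]
Hence $|s_\ell|\ge c_1/8$ with conditional probability at least $c_1/8$.

Suppose that this happens, that no move is bad, and that $F/\sigma$ starts in $[a,a+1]$. Then $\ind[f\ge\lambda+b\sigma]$ differs at $x^0$ and $x^\ell$ for one of the $O(1)$ multiples $b$ of $c_1/16$ in $[a-1,a+2]$. For each $b$, the unconditional probability of such a difference is at most $\omega(4\ell\eps)$, because $\lambda+b\sigma$ changes with probability at most $4\ell\eps$. The lemma follows.
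\end{proof}

\paragraph{The region of comparable scales.}

\begin{lemma}\label{lem:core}
For each $r$, \ $\eta\,\E[\Phi\ind_{\cB_r}]\lesssim(\Gamma\theta^{1/3}+\sqrt\Gamma+1/\theta)\,\eta^2$.
\end{lemma}

\begin{proof}
Write $\cB=\cB_r$. Since $W$ is nonincreasing and $rW^-$ is nondecreasing, $\cB$ is convex and $W$ takes equal values on comparable members of $\cB$. On $\cB$ put $Z=F/W$ and $t=\xi/W$.

\emph{Covering $\cB$.} Let $c$ be a small absolute constant, fixed below. For $R\in\{2^j:j\in\mathbb Z\}$ define
\[h_R^+=U\varphi(t/R)-\kappa,\qquad h_R^-=U\varphi(-t/R)+\kappa,\qquad\tau_R=c\eta/R^2.\]
On $\cB$, the function $h_R^+$ is nonincreasing and $h_R^-$ is nondecreasing. Both are at most $1$, and their sum is non-negative. The families
\[\cS_R=\{z\in\cB:h^+_{R'}(z),h^-_{R'}(z)\le\tau_{R'}\text{ for all }R'<R\},\qquad\cS_R^\pm=\{z\in\cS_R:h_R^\pm(z)>\tau_R\}\]
are therefore convex, and $\cS_R^\pm$ is empty unless $\tau_R<1$. Let $R^*\ge2$ be the power of two in $(\theta/2\eta,\theta/\eta]$. Then $\cB$ is covered by $\cS_{R^*}$ and the families $\cS_R^\pm$ with $R<R^*$.

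Fix a nonempty member $\cS$ of this cover, with index $R$, and put
\[Q=\sup_a\Pr[x\in\cS,\ a\le Z(x)\le a+R].\]
We claim that
\begin{align}
Q&\lesssim\Gamma(\eta R)^{4/3}\qquad\text{if }R<R^*,\label{eq:Q}\\
\eta\,\E[\Phi\ind_\cS]&\lesssim\eta Q/R+\sqrt{\eps Q/R}+\eps\,\ind[R\ge2].\label{eq:local}
\end{align}

\emph{Proof of \eqref{eq:Q}.} By Lemma~\ref{lem:basic}(c), $\Pr[|\kappa(x)|>\tau_R/2]\lesssim\eps/\tau_R$. On the convex family $\cS\cap\{|\kappa|\le\tau_R/2\}$, the constraint at $R'=R/2$ gives $U\varphi(\pm2t/R)\le5\tau_R$. By \eqref{eq:taylor}, both functions $U\varphi(\pm t/R)$ are then $O(\tau_R)$. One of them is at least $\tau_R/2$ throughout. Lemma~\ref{lem:exit} with $\sigma=RW$, together with $Q\le1$, gives
\[Q\lesssim\omega(8\eps/\tau_R)+\min(1,\eps/\tau_R)\lesssim\Gamma(\eps/\tau_R)^{2/3}.\]
Here we used $8\eps/\tau_R\ge\eps_0$. Since $\eps/\tau_R=(\eta R)^2/c$, this is \eqref{eq:Q}.

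\emph{Proof of \eqref{eq:local}.} If $R\le1$, then $\E[\Phi\ind_\cS]\le\sum_{j\ge0}e^{-jR}Q\lesssim Q/R$. So let $R\ge2$. On $\cS$ we have $h_1^++h_1^-\le2c\eta$. By \eqref{eq:even}, we can fix $c$ so that this implies $U\ind[t>1]\le\eta/8$.

Let $\psi_1(s)$ and $\psi_2(s)$ be $8s/\eta$ and $s-1$, each truncated to $[0,1]$. The function $\beta=\psi_1-\psi_2$ is non-negative, is supported on $[0,2]$, and equals $1$ on $[\eta/8,1]$. By \eqref{eq:pos}, on $\cS$,
\[U[\beta(t)m(t)]\ge\eta/4,\qquad U[t\beta(t)]\le8\eta.\]
Extend $t$ to all pairs by $t(z,z')=\xi(z,z')/(rW^-(z))$, allowing infinite values and taking $0/0=0$. Each $\psi_j(t)$ is a decreasing edge function, since $W^-$ is nondecreasing and $\psi_j$ vanishes on negative arguments.

We use the test function
\[\Psi=\ind_\cS\cdot\big(e^{-Z_+/R}-e^{-Z_+}\big).\]
It takes values in $[0,1]$ and vanishes where $Z\le0$, so $\E\Psi\lesssim Q$. If $x,y\in\cS$ and $\Delta\lambda=0$, then $\Delta Z=t$. If also $0\le t\le2$, then
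\[\Delta\Psi\ge\Phi(x)m(t)-\frac tR\,e^{-Z(x)_+/R}\,\ind[Z(x)\ge-2].\]
Multiplying by $\beta(t)$ and averaging gives
\begin{equation}\label{eq:test}
\E[\beta(t)\Delta\Psi]\ge\frac\eta4\,\E[\Phi\ind_\cS]-O(\eta Q/R+\eps).
\end{equation}

It remains to bound the left side. For a suitable $\Lambda\asymp R/\eta$, each function $s\mapsto\Lambda\varphi(2s/R)-\psi_j(s)$ is nondecreasing, and so has oscillation $\Lambda-1$. By Lemma~\ref{lem:basic}(d), $\Lambda h_{R/2}^+-(U\psi_j(t)-\kappa)$ is nonincreasing on $\cS$. Thus, when $x,y\in\cS$,
\[0\le-\Delta(U\psi_j(t)-\kappa)\le\Lambda\,|\Delta h_{R/2}^+|.\]
On $\cS$ we have $-\tau_{R/2}\le-h^-_{R/2}\le h^+_{R/2}\le\tau_{R/2}$. By Lemma~\ref{lem:basic}(b), Lemma~\ref{lem:balance} applies to each $\psi_j(t)$ with $\gamma=2\Lambda\tau_{R/2}\,\eps\lesssim\eps/R$. The left side of \eqref{eq:test} is therefore $O(\eps+\sqrt{\eps Q/R})$, which proves \eqref{eq:local}.

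\emph{Summing.} For $R<R^*$, the first two terms in \eqref{eq:local} total
\[O\big(\Gamma\eta^2(\eta R)^{1/3}+\sqrt\Gamma\,\eta^2(\eta R)^{1/6}\big)\]
by \eqref{eq:Q}. Since $\eta R\le\theta$, these geometric series sum to $O((\Gamma\theta^{1/3}+\sqrt\Gamma)\eta^2)$. For $R=R^*$, the bound $Q\le1$ gives $O(\eta^2/\theta)$. The third terms total $O(\eps\log(1/\eta))=O(\eta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Lemmas~\ref{lem:reduce} and~\ref{lem:core} bound $\omega(\eps)/\eps^{2/3}$ when $\eps\ge\eps_0$ and $\eps^{1/3}\le\theta/4$. For larger $\eps$ this ratio is at most $16/\theta^2$. Hence
\[\Gamma\le C_2\big(\Gamma\theta^{1/3}+\sqrt\Gamma+\theta^{-2}\big)\]
for an absolute constant $C_2$. Choose $\theta$ with $C_2\theta^{1/3}\le1/2$. Since $\Gamma$ is finite, it is then bounded by an absolute constant. Let $\eps_0\to0$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:main} Restated]
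Under any product distribution, every submodular threshold function $g$ satisfies $\NS_\delta(g)\lesssim(\delta\sqrt V)^{2/3}$.
\end{theorem}

\begin{proof}
Let $(x,x')$ be the pair in the definition of $\NS_\delta$, and let $y=x\cup x'$. Then $(x,y)$ and $(x',y)$ are steps with $d_i=\delta p_i(1-p_i)$ and $a_i+b_i\le\delta$. Their size is at most $\delta\sqrt V$, so $\NS_\delta(g)\le2\,\omega(\delta\sqrt V)$.
\end{proof}

\subsection{A Matching Example}\label{sec:lower}

The construction is inspired by Talagrand's random DNF \cite{Talagrand,MO}. We use shorter terms, count how many are satisfied, and subtract the linear trend of that count.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bounded $n$ a dictator suffices, so let $n$ be large. Put $w=\lceil(n^2\delta)^{1/3}\rceil\le2\sqrt n$ and $M=n^2/w^4\ge1/16$. Then
\[Mw^2/n=\sqrt M,\qquad Mw/n\asymp1/(\delta n),\qquad M^{-1/2}\asymp(\delta\sqrt n)^{2/3}.\]
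Give each tuple in $[n]^w$ an independent Poisson weight of mean $M(2/n)^w$. Let $P(z)$ be the total weight of the tuples with all entries in $z$. It is Poisson with mean $\mu(|z|)$, where $\mu(k)=M(2k/n)^w$. Let $L(k)=M(1+w(2k/n-1))$ be the tangent to $\mu$ at $n/2$, and set
\[f(z)=L(|z|)-P(z).\]
The function $P([n])-P(\bar z)$ is the total weight of the tuples that meet $z$, which is a coverage function. So $\ind[f(\bar z)\ge0]$ has the required form, and it has the same noise sensitivity as $\ind[f\ge0]$.

For $k=n/2+O(\sqrt n)$ we have
\begin{equation}\label{eq:mu}
\mu(k)\asymp M,\qquad\mu'(k)\asymp L'(k)\asymp1/(\delta n),\qquad|\mu(k)-L(k)|\lesssim Mw^2/n=\sqrt M.
\end{equation}
Call a pair $(x,x')$ \emph{typical} if
\[n/2\le|x'|\le n/2+\sqrt n,\qquad|x\setminus x'|\ge\delta n/16,\qquad|x\triangle x'|\le100\,\delta n.\]
The first condition has probability $\Omega(1)$. Given such an $x'$, the variable $|x\setminus x'|$ is binomial with mean at least $\delta n/8\ge1/8$. So the second condition holds with probability at least $1/36$, by the Paley--Zygmund inequality. The third fails with probability at most $1/200$, by Markov's inequality. Thus the pair is typical with probability $\Omega(1)$.

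Fix a typical pair. Write $P(x)=P_0+P_1$ and $P(x')=P_0+P_2$, where $P_0=P(x\cap x')$. The variables $P_0,P_1,P_2$ are independent and Poisson. Since $\delta n\le\sqrt n$, \eqref{eq:mu} gives
\[\E P_1\asymp1,\qquad\E P_2\lesssim1,\qquad\E P_0\asymp M,\qquad|L(|x'|)-\E P_0|\lesssim\sqrt M,\]
and $|L(|x|)-L(|x'|)|\le C_3$ for a constant $C_3$. Also $L(|x'|)\ge0$. By Stirling's formula, $P_0=\lfloor L(|x'|)\rfloor$ with probability $\Omega(M^{-1/2})$. Independently, $P_2=0$ and $P_1>C_3+1$ with probability $\Omega(1)$. When all three events occur, $f(x)<0\le f(x')$.

The expected noise sensitivity of $\ind[f\ge0]$ is therefore $\Omega(M^{-1/2})$, and some choice of weights achieves this.
\end{proof}

\section{Learning}\label{sec:learn}

\begin{definition}[Agnostic learning]
Let $\mathcal C$ be a class of Boolean functions, and let $(z,b)$ be a random labelled example with $z\sim\Pi$ and $b\in\{0,1\}$. Put $opt=\min_{g\in\mathcal C}\Pr[g(z)\ne b]$. An algorithm \emph{agnostically learns} $\mathcal C$ to error $opt+\alpha$ if, given independent examples from any such distribution, it outputs with probability at least $2/3$ a hypothesis $h$ with $\Pr[h(z)\ne b]\le opt+\alpha$.
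\end{definition}

We use the guarantee for $L_1$ polynomial regression, in the $L_1$ form that its proof gives.

\begin{theorem}[\cite{KKMS}]\label{thm:kkms}
Suppose that every $g\in\mathcal C$ has a polynomial $p$ of degree at most $d$ with $\E_\Pi|g-p|\le\alpha$. Then $\mathcal C$ is agnostically learnable to error $opt+O(\alpha)$ in time $\mathrm{poly}(n^d/\alpha)$.
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We smooth and then truncate, as in \cite{FKV}. Let $T_{1-\delta}g(x)=\E[g(x')\mid x]$. For Boolean $g$ we have $\|g-T_{1-\delta}g\|_1=\NS_\delta(g)$. By Theorem~\ref{thm:main}, this is at most $\alpha/2$ for some $\delta\asymp\alpha^{3/2}/\sqrt{V+1}$. In the orthonormal Fourier basis of $\Pi$, the operator $T_{1-\delta}$ multiplies level $k$ by $(1-\delta)^k$. Discarding the levels above $\delta^{-1}\log(2/\alpha)$ thus changes $T_{1-\delta}g$ by at most $\alpha/2$ in $L_2$. Apply Theorem~\ref{thm:kkms} and rescale $\alpha$.

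For comparisons, fixing either argument of $\ind[f(z)\ge f(z')]$ leaves a submodular threshold function or the negation of one. Perturbing one argument at a time bounds the noise sensitivity by $2C(\delta\sqrt V)^{2/3}$, and the same proof applies.
\end{proof}

\section{Private Release of Submodular Thresholds}\label{sec:private}

Suppose that a database holds $N$ customers, and that customer $j$ buys the bundle $z$ when $g_j(z)=1$. If valuations are submodular and prices are additive, each $g_j$ is a submodular threshold function. We wish to release the demand $q=\frac1N\sum_jg_j$. An algorithm is \emph{$\nu$-differentially private} \cite{DMNS} if replacing one customer changes the probability of any set of outputs by a factor of at most $e^\nu$.

\begin{corollary}
For every product distribution $\Pi$ and $\alpha\in(0,1)$ there are $d=O(\sqrt{V+1}/\alpha^3)$ and a $\nu$-differentially private algorithm that outputs a polynomial $h$ with $\E\|h-q\|_2^2\le\alpha^2$ whenever $N\ge2(n+1)^d/(\alpha\nu)$.
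\end{corollary}

\begin{proof}
Since $\NS_\delta(g)=2\sum_S(1-(1-\delta)^{|S|})\hat g(S)^2$, the Fourier weight of $g_j$ above level $d$ is at most $\NS_{1/d}(g_j)$. By Theorem~\ref{thm:main} we can choose $d$ to make this at most $\alpha^2/2$. By convexity the same bound holds for $q$.

There are $k\le(n+1)^d$ coefficients of degree at most $d$. By Parseval's identity, replacing one customer changes this vector of coefficients by at most $1/N$ in $\ell_2$, and so by at most $\sqrt k/N$ in $\ell_1$. Adding independent Laplace noise of scale $\sqrt k/(N\nu)$ to each coefficient is therefore $\nu$-differentially private \cite{DMNS}. It adds $2k^2/(N\nu)^2\le\alpha^2/2$ to the expected squared error.
\end{proof}

\end{document}
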